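# Multiple-choice Crowdsourcing When the Wrong Answers Are Arbitrary

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Crowdsourcing systems infer true answers from cheap and unreliable responses. Lee, Kim, Lee and Jung [14] gave an iterative algorithm for questions with $D$ choices, whose error decays exponentially when the average worker beats chance. Their step from two choices to $D$ uses one new assumption: a mistaken worker picks a distractor uniformly at random. Misconceptions, common misspellings and collusion all violate it.

In this paper, we keep their model of *whether* a response is correct, and let an adversary choose every wrong response. Let $N$ be the number of correct responses of a random worker who solves $r$ tasks. For every $D\ge3$, the answers can be recovered if and only if $\mathbb P(N\ge s)>\mathbb P(N\le r-s)$ for some $s$. This can hold with arbitrarily small mean reliability. When it holds, we determine the exact error exponent of non-adaptive allocation. The exponent does not depend on $D$, and a linear-time algorithm with $2r-1$ unlabeled pilot tasks attains it. The usual random regular allocation also attains it. However, if noisy 3-XOR is hard, there is a recoverable crowd for which no polynomial-time algorithm on that allocation gets the error below $1/2$ by a constant.

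**Keywords:** Crowdsourcing; Multiple-choice; Semi-random models; Error exponent; Task allocation

## 1. INTRODUCTION

Crowdsourcing platforms distribute questions to anonymous workers and compensate for their mistakes by redundancy. In the standard model, worker $j$ is correct with an unknown probability $p_j$. For binary questions this describes the responses completely. For multiple-choice questions one must also say what a mistaken worker writes.

Lee et al. [14] let her choose uniformly among the $D-1$ distractors. This assumption explains the centering by $\vec 1/D$ in their update rule and their condition $\mathbb E[p]>1/D$. It is least plausible in the applications that motivate their work. A misclassified dog is assigned to a similar breed, and a misread word becomes a similar word.

We ask what the reliabilities alone can guarantee if nothing is assumed about the wrong answers. Majority voting then needs $\mathbb E[p]>1/2$, since all mistakes may fall on one distractor. The true requirement is much weaker: for some cutoff, workers with at least $s$ correct responses must be more common than workers with at least $s$ wrong ones.

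For example, let 1% of the workers be perfect, and let the others be right a quarter of the time. If each worker solves at most 15 tasks, every method has error at least $1/2$ at every budget. If each solves 16, the error decays exponentially in the budget, however the wrong answers are coordinated. No gold standard answers are used.

We prove this criterion for all numbers of choices $D\ge 3$ and find the exact exponent. We also show that pilot tasks, proposed in [14] as a way to save budget, can make the difference between an intractable problem and a linear-time one.

Section 1.1 reviews earlier work and Section 2 defines the model. Section 3 gives the algorithms and Section 4 some applications. Section 5 proves the criterion and the exponent, Section 6 proves the hardness result, and Section 7 concludes.

### 1.1 Related Work

Karger, Oh and Shah [12] introduced random regular allocation and iterative inference for binary tasks, and later treated multi-class labels [11]. Ok et al. [19] proved optimality results for belief propagation in the binary case. Gao, Lu and Zhou [8] found the exact exponent in the confusion-matrix model of Dawid and Skene [5]. In all of these works, different workers choose their wrong answers independently, from laws that depend on the task only through its true label.

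Task-specific mistakes have been described by parametric models. Lin, Mausam and Weld [15] model repeated wrong answers to open questions. Jeong and Chung [10] allow one confusing answer per task, less popular than the truth. Prelec, Seung and McCoy [20] can overrule a wrong majority, but they ask workers to predict each other's responses.

Another line of work lets some workers be entirely arbitrary. Kleindessner and Awasthi [13] and Ma and Olshevsky [16] need most workers to follow the stochastic model. The closest work in spirit is that of Meister and Valiant [17]. They show that a small reliable minority suffices when each worker answers logarithmically many binary questions, provided that a few answers can be verified. Our model is incomparable with these. Our adversary controls the mistakes of all workers, but cannot decide when a mistake occurs.

Several tools are borrowed. Our impossibility proof is a symmetrization argument, as for arbitrarily varying channels [4]. The lower bound uses a least favorable pair in the spirit of Huber and Strassen [9]. Estimation through pairwise robust tests goes back to Le Cam and Birgé [3], and log-odds voting weights to Nitzan and Paroush [18]. Hiding a planted solution by cancelling low-order correlations is standard for random constraint satisfaction [7].

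## 2. SETUP

There are $m$ tasks with true answers $t_i\in[D]$, where $3\le D\le\infty$. Each worker solves at most $r\ge2$ tasks. The reliabilities $p_j$ are independent samples from a distribution $F$, called the *crowd*. We assume that $F$ is not concentrated on $\{0,1\}$.

Let $A_{ij}$ be the response of worker $j$ to task $i$, and let $Z_{ij}=\mathbf 1\{A_{ij}=t_i\}$. Given the allocation and the reliabilities, the $Z_{ij}$ are independent Bernoulli$(p_j)$ variables, as in [14]. An adversary sees $t$, the allocation, and all $p_j$ and $Z_{ij}$. It then chooses $A_{ij}\ne t_i$ wherever $Z_{ij}=0$, possibly at random.

The adversary can produce any law of $A$ under which $Z$ has the prescribed law, by sampling $A$ conditionally on $Z$. We call such a law *admissible for $t$*. The error of a scheme is

$$\mathrm{err}=\sup_{t,\ \text{adversary}}\ \frac1m\sum_{i=1}^m\mathbb P(\hat t_i\ne t_i).$$

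A scheme has *budget* $l$ if it collects at most $lm$ responses. The $(l,r)$ *pairing model* matches $l$ half-edges per task uniformly with $r$ half-edges per worker. Each of its occasional parallel edges carries its own response. In all other allocations, a worker's tasks are distinct.

Write $Z=(Z_1,\dots,Z_r)$ for the correctness pattern of one worker, and let $N=\sum_kZ_k$. A given pattern with $k$ ones has probability

$$a_k=\mathbb E[p^k(1-p)^{r-k}]>0.$$

The crowd is **decisive** at load $r$ if there is an integer $s$ with $r/2<s\le r$, called a *witness*, such that

$$\mathbb P(N\ge s)>\mathbb P(N\le r-s).\tag{1}$$

We will use the weights

$$w_b=\max\{0,\log(a_{b+1}/a_b)\}\quad(0\le b<r),\qquad w^*=\max_b w_b.\tag{2}$$

## 3. ALGORITHM

We give two algorithms. The first runs in linear time on a designed allocation, and needs no knowledge of the crowd except a witness. The second is an exhaustive search for the pairing model.

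### 3.1 Task Allocation

Fix positive integers $l_1,l_2$, and call the first $2r-1$ tasks *pilot tasks*. Their answers are unknown. Three groups of workers are hired, all at once.

- **Pilot workers.** Every $r$-subset of the pilot tasks is given to $\lceil\log m\rceil$ workers.
- **Anchored workers.** Every other task $i$ is given to $l_1$ workers, each of whom solves $i$ and the pilot tasks $1,\dots,r-1$.
- **Main workers.** Every task is given to $l_2$ workers. Each solves $r$ tasks, and no two share more than one task.

To construct the last group, take a prime $u\ge\max\{r,l_2\}$ and divide the tasks into copies of $[r]\times\mathbb Z_u$. In each copy, worker $(c,d)\in\mathbb Z_u\times[l_2]$ solves the tasks $(k,c+kd)$ for $k\in[r]$. We ignore the $O(1)$ leftover tasks. For large $m$, the budget is at most $rl_1+l_2+1$.

### 3.2 Anchored Voting Algorithm

A labeling $x$ of the pilot tasks is *accepted* if, for every $r$-subset $R$, the pilot workers assigned to $R$ satisfy two conditions.

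- **(P1)** Those who agree with $x$ on at least $s$ tasks outnumber those who agree on at most $r-s$.
- **(P2)** For every $i\in R$, those who agree with $x$ on all of $R$ outnumber those who agree exactly on $R\setminus\{i\}$.

A *weighted vote* returns a response of maximum total weight.

**Algorithm 1: Anchored Voting**

1. Search the responses of the pilot workers for an accepted labeling $x$. If there is none, choose $x$ arbitrarily.
2. Let $n_k$ be the number of pilot workers with exactly $k$ agreements with $x$. Define $\hat w_b$ by (2), with $(1+n_k)/\binom rk$ in place of $a_k$.
3. For each non-pilot task $i$, let $x_i$ be the weighted vote of its anchored workers. A worker has weight $\hat w_b$ if she agrees with $x$ on $b$ of her pilot tasks.
4. For each task $i$, output the weighted vote $\hat t_i$ of its main workers. A worker has weight $\hat w_b$ if she agrees with $x$ on $b$ of her tasks other than $i$.

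For fixed $r$, Step 1 takes time polylogarithmic in $m$. The remaining steps use a constant number of arithmetic and dictionary operations per response.

### 3.3 Inference for the Pairing Model

Given $F$ and a witness $s$, define

$$g(k)=\big(\mathbf 1\{k\ge s\}-\mathbf 1\{k\le r-s\}\big)\log\frac{\mathbb P(N\ge s)}{\mathbb P(N\le r-s)}.$$

For a labeling $x\in[D]^m$ and a set $S\subseteq[m]$, score each worker as follows.

- If exactly one of her edges goes to $S$, let $b$ be her number of agreements with $x$ on the other edges. She scores $w_b$ if she agrees with $x$ on the edge to $S$, and $-w_b$ otherwise.
- If all her edges go to $S$, she scores $g(k)$, where $k$ is her number of agreements with $x$.
- Otherwise she scores zero.

Let $T_S(x)$ be the total score.

**Algorithm 2: Exhaustive Testing.** Given $\varepsilon>0$, output any $x$ such that $T_S(x)>0$ for all $S$ with $|S|\ge\varepsilon m$. If there is none, output an arbitrary labeling.

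The search is finite even when $D=\infty$, because all values not submitted for a task are equivalent.

## 4. APPLICATIONS

**Short answers.** Both algorithms only test responses for equality, and their guarantees do not involve $D$. A whole word or address can therefore be treated as one answer. There is no need to split it into characters, count candidate answers, or model typing errors. The number of choices may also vary between tasks.

**A few experts.** Let a fraction $\alpha$ of the workers have $p=1$, and let the others have $p=p_0\in(0,1/2]$. The latter contribute a nonpositive amount to $\mathbb P(N=k)-\mathbb P(N=r-k)$ for every $k>r/2$. Hence the best cutoff is $s=r$, and the crowd is decisive exactly when

$$\frac{\alpha}{1-\alpha}>(1-p_0)^r-p_0^r.$$

For $\alpha=0.01$ and $p_0=1/4$, this means $r\ge16$. By Corollary 1 below, the exponent jumps at that load from zero to about $0.01$. The truth is then recovered even if a single wrong answer receives about 74% of the responses to every task.

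**What must be known.** Some prior information, such as a witness, is unavoidable. In this example with $r=16$, the mirror crowd with reliabilities $1-p$ is also decisive, with witness $9$. If all responses lie in $\{1,2\}$, the first crowd with $t\equiv1$ and the mirror crowd with $t\equiv2$ produce the same law. The witness resolves this ambiguity, as the assumption $\mathbb E[p]>1/2$ does in the binary model.

## 5. ANALYSIS OF ALGORITHMS

### 5.1 Quality of Workers

The quality of a crowd against arbitrary distractors is

$$q_r=\sum_{b=0}^{r-1}\binom{r-1}{b}\Big(\sqrt{a_{b+1}}-\sqrt{a_b}\Big)_+^2,\qquad \beta=1-q_r,\tag{3}$$

where $(z)_+^2$ denotes $(\max\{z,0\})^2$. Let $B=Z_2+\dots+Z_r$.

**Lemma 1.** *We have $\mathbb E\,e^{-(2Z_1-1)w_B/2}=\beta>0$. If the crowd is decisive, then $a_r>a_{r-1}$, $\beta<1$, and $\rho:=\mathbb E\,e^{-g(N)/2}<1$.*

*Proof.* The first expectation equals

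$$\sum_b\binom{r-1}b\big(a_{b+1}e^{-w_b/2}+a_be^{w_b/2}\big).$$

The expression in parentheses is $2\sqrt{a_ba_{b+1}}$ if $a_{b+1}>a_b$, and $a_b+a_{b+1}$ otherwise. Since $\sum_b\binom{r-1}b(a_b+a_{b+1})=1$, the sum is $\beta$.

By Cauchy–Schwarz, $a_{b+1}/a_b$ is nondecreasing in $b$. If $a_r\le a_{r-1}$, the sequence $(a_k)$ is therefore nonincreasing. Then $\mathbb P(N=k)\le\mathbb P(N=r-k)$ for all $k>r/2$, which contradicts (1). So $a_r>a_{r-1}$ and $q_r>0$. Finally,

$$\rho=1-\Big(\sqrt{\mathbb P(N\ge s)}-\sqrt{\mathbb P(N\le r-s)}\Big)^2<1.\qquad\square$$

**Lemma 2.** *The crowd is not decisive if and only if two copies $Z,Z'$ of the correctness pattern can be coupled to have disjoint supports.*

*Proof.* Under such a coupling, $N\ge s$ implies $N'\le r-s$, so (1) fails.

Conversely, suppose that (1) fails for all $s>r/2$. The difference $\mathbb P(N\ge s)-\mathbb P(N\le r-s)$ is unchanged when $s$ is replaced by $r+1-s$, so it is nonpositive for every $s$. Thus $r-N$ stochastically dominates $N$, and the quantile coupling gives two copies with $N+N'\le r$. Choose a uniformly random pair of disjoint subsets of $[r]$ of sizes $N$ and $N'$. Each indicator vector is exchangeable and its sum has the law of $N$. Hence each has the law of $Z$. $\square$

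### 5.2 Bounds on the Average Error Probability

**Theorem 1.** *If the crowd is not decisive at load $r$, every scheme has $\mathrm{err}\ge1/2$. This holds at every budget, even if the scheme is adaptive and knows $F$.*

**Theorem 2.** *If $s$ is a witness, Algorithm 1 achieves*

$$\limsup_{m\to\infty}\ \mathrm{err}\le\big(\beta+re^{w^*/2}\beta^{l_1}\big)^{l_2}.$$

*In particular, $l_1=\lceil\sqrt l\,\rceil$ and $l_2=l-rl_1-1$ give limiting error at most $\beta^{\,l-O(\sqrt l)}$ with budget $l$.*

**Theorem 3.** *For a decisive crowd there is $l_0=l_0(F,r)$ with the following property. For every fixed $l\ge l_0$, Algorithm 2 with $\varepsilon=3\beta^l$ achieves $\mathrm{err}\le3\beta^l+e^{-\Omega(m)}$ on the $(l,r)$ pairing model.*

**Theorem 4.** *For every crowd, every non-adaptive scheme with integer budget $l$ that gives each worker at most $r$ distinct tasks has*

$$\mathrm{err}\ge\frac{e^{-w^*/2}}{2r(l+1)^3}\,\beta^l.$$

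Theorems 2 and 4 determine the optimal budget, including its leading constant.

**Corollary 1.** *For a decisive crowd and any $3\le D\le\infty$, the least non-adaptive budget that achieves error $\varepsilon$ for all large $m$ is*

$$(1+o(1))\,\frac{\log(1/\varepsilon)}{-\log(1-q_r)}\qquad(\varepsilon\to0).$$

For large loads, both the criterion and the quality can be read directly from $F$.

**Corollary 2.** *A crowd that is decisive at load $r$ is decisive at every larger load. It is decisive at some load if and only if $\mathbb P(p>\tau)>\mathbb P(p<1-\tau)$ for some $\tau$. Moreover, $q_r\to\mathbb E(\sqrt p-\sqrt{1-p})_+^2$ as $r\to\infty$.*

*Proof.* Deleting a coordinate preserves a disjoint coupling, so the first claim follows from Lemma 2.

If no such $\tau$ exists, two copies of $p$ can be coupled with $p+p'\le1$. This gives disjoint patterns at every load. Conversely, if disjoint patterns exist at every load, a subsequential weak limit of $(N/r,N'/r)$ couples two copies of $p$ with $p+p'\le1$. Then no such $\tau$ exists.

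Finally, $q_r=\mathbb E(\sqrt{\hat p}-\sqrt{1-\hat p})_+^2$, where $\hat p=\mathbb E[p\mid Z_2,\dots,Z_r]$. Since $\hat p\to p$ almost surely, bounded convergence gives the limit. $\square$

### 5.3 Proof of Theorem 1

Give each worker an independent pair $(Z,Z')$ from Lemma 2. To her $k$-th question she responds $1$ if $Z_k=1$, responds $2$ if $Z'_k=1$, and responds $3$ otherwise. This behavior is admissible both for $t\equiv1$ and for $t\equiv2$, however the questions are chosen. The output has the same law in the two cases. Since $\mathbb P(\hat t_i\ne1)+\mathbb P(\hat t_i\ne2)\ge1$ for every $i$, one of the two average errors is at least $1/2$. $\square$

### 5.4 Proof of Theorem 2

We bound each failure by an event that depends only on the variables $Z_{ij}$, which the adversary cannot change.

**Pilot tasks.** At most one labeling is accepted. Suppose that $x\neq x'$ are both accepted, and let $S$ be the set on which they differ.

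If $|S|\ge r$, take an $r$-set $R\subseteq S$. Let $U(x)$ and $L(x)$ be the two counts compared in (P1), so that $U(x)>L(x)$. A worker with at least $s$ agreements with one labeling has at most $r-s$ with the other. Hence

$$U(x)>L(x)\ge U(x')>L(x')\ge U(x),\tag{4}$$

a contradiction.

If $|S|<r$, take $R$ with $R\cap S=\{i\}$. A worker who agrees with one labeling on all of $R$ agrees with the other exactly on $R\setminus\{i\}$. So (4) holds for the counts in (P2), again a contradiction.

Whether the true labeling is accepted depends only on the correctness patterns of the pilot workers. By (1), the inequality $a_r>a_{r-1}$, and the law of large numbers, it is accepted with probability $1-o(1)$. In that case (P2) shows that all its values were submitted, so Step 1 finds it. It follows that $\hat w_b\to w_b$ in probability.

Condition on pilot patterns for which the truth is accepted. The weights $\hat w_b$ are now fixed, and the patterns of all other workers keep their original law. Put $\hat w^*=\max_b\hat w_b$ and $\hat\beta=\mathbb E\,e^{-(2Z_1-1)\hat w_B/2}$.

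**First vote.** A vote with nonnegative weights $y_j$ is correct whenever $\sum_j(2Z_{ij}-1)y_j>0$, because the truth then outweighs all other responses together. Let $B_{ij}$ be the number of correct responses of worker $j$ on tasks other than $i$.

For a non-pilot task $i$, let $E_i$ be the event that

$$\sum_j(2Z_{ij}-1)\hat w_{B_{ij}}\le0,$$

where the sum runs over its anchored workers. For a pilot task, let $E_i$ be empty. Outside $E_i$ we have $x_i=t_i$, and Markov's inequality gives $\mathbb P(E_i)\le\hat\beta^{l_1}$. These events are independent of each other and of the main workers' patterns.

**Second vote.** Fix a task $i$. For each of its main workers $j$, let $y_j$ be her weight in Step 4, and let $C_j$ be the union of the events $E_{i'}$ over her other tasks. Outside $C_j$ we have $y_j=\hat w_{B_{ij}}$. Therefore

$$e^{-(2Z_{ij}-1)y_j/2}\le e^{-(2Z_{ij}-1)\hat w_{B_{ij}}/2}+e^{\hat w^*/2}\,\mathbf 1_{C_j}.$$

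These workers share no task except $i$, so the right-hand sides are independent. Markov's inequality now gives

$$\mathbb P(\hat t_i\ne t_i)\le\big(\hat\beta+re^{\hat w^*/2}\hat\beta^{l_1}\big)^{l_2}.$$

By Lemma 1, $\hat\beta\to\beta$ in probability. Truncating the last bound at $1$ and averaging over the pilot patterns proves the theorem. $\square$

### 5.5 Proof of Theorem 3

The following lemma replaces a union bound over labelings by one over sets of tasks. This removes both $D$ and the adversary from the calculation.

**Lemma 3.** *If $S=\{i:x_i\ne x'_i\}$, then $T_S(x)+T_S(x')\le0$.*

*Proof.* A worker with exactly one edge to $S$ has the same $b$ under both labelings. On that edge she agrees with at most one of them. Since $w_b\ge0$, her two scores have a nonpositive sum.

A worker with all edges to $S$ has agreement counts with $k+k'\le r$. The function $g$ is nondecreasing and satisfies $g(r-k)=-g(k)$, so $g(k)+g(k')\le0$. $\square$

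Suppose that $T_S(t)>0$ for all $S$ with $|S|\ge\varepsilon m$. Then Algorithm 2 finds a labeling that passes its tests, and by Lemma 3 this labeling differs from $t$ on fewer than $\varepsilon m$ tasks. It remains to show that this event has probability $1-e^{-\Omega(m)}$.

**One set.** Fix $S$ with $|S|=\delta m$, and let $n=ml/r$. Put $c_1=\beta$, $c_r=\rho$, and $c_k=1$ for all other $k$. Let $k_j$ be the number of edges from worker $j$ to $S$. By Lemma 1,

$$\mathbb P(T_S(t)\le0)\le\mathbb E\,e^{-T_S(t)/2}=\mathbb E\prod_{j=1}^n c_{k_j}.$$

The worker half-edges matched to $S$ form a uniformly random subset of size $\delta ml$. Let $P(z)=\sum_k\binom rkc_kz^k$, and let $H$ be the binary entropy in nats. For every $z>0$,

$$\mathbb E\prod_jc_{k_j}\le\frac{P(z)^nz^{-\delta ml}}{\binom{ml}{\delta ml}}\le(ml+1)\,e^{ml\phi},\qquad\phi=\frac{\log P(z)}r-\delta\log z-H(\delta).\tag{5}$$

For $\delta\le\beta$, take $z=\delta/\beta$. Then $\log P(z)\le r\beta z+2^rz^2$. Together with $H(\delta)\ge\delta\log(1/\delta)+\delta-\delta^2$, this gives

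$$\phi\le\delta\log\beta+K\delta^2,\qquad K=1+2^r/\beta^2.\tag{6}$$

For any $\delta<1$, we may instead take $z=\delta/(1-\delta)$, which gives

$$\phi=\frac1r\log\mathbb E\,c_{\mathrm{Bin}(r,\delta)}\le-\frac{(1-\rho)\delta^r}{r}.\tag{7}$$

For $\delta=1$ the expectation in (5) equals $\rho^n$, so the bound obtained from (7) holds there too.

**All sets.** Let $\delta_0=\min\{\beta,\log(1/\beta)/(2K)\}$, and take $l$ large enough that $\varepsilon<\delta_0$. There are at most $(e/\delta)^{\delta m}$ sets of size $\delta m$. For $\varepsilon\le\delta\le\delta_0$, by (6) they contribute at most $(ml+1)e^{m\delta f(\delta)}$, where

$$f(\delta)=\log(e/\delta)+l\log\beta+Kl\delta.$$

The function $f$ is convex, and

$$f(\varepsilon)=\log(e/3)+3Kl\beta^l,\qquad f(\delta_0)\le\log(e/\delta_0)-\tfrac l2\log(1/\beta).$$

Both values are negative for large $l$. Hence $\delta f(\delta)$ is at most a negative constant on $[\varepsilon,\delta_0]$.

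By (7), the sets with $\delta\ge\delta_0$ contribute at most $2^m(ml+1)e^{-ml(1-\rho)\delta_0^r/r}$ in total. This is also exponentially small when $l$ is large. Summing over the sizes of $S$ completes the proof. $\square$

### 5.6 Proof of Theorem 4

Draw $t$ uniformly from $\{1,2\}^m$ and condition on the allocation. At least $m/(l+1)$ tasks have at most $l$ workers. Each such task shares a worker with at most $l(r-1)$ others. A greedy choice therefore gives a set $I$ of these tasks, no two of which share a worker, with

$$|I|\ge\frac{m}{r(l+1)^2}.\tag{8}$$

Add fictitious workers and tasks so that every task in $I$ has exactly $l$ workers, each with exactly $r$ tasks. The adversary simulates the added responses. We reveal these responses and all true answers outside $I$, which can only help the estimator.

Outside $I$, every wrong response is $3$. On a task $i\in I$, consider a mistaken worker with $b$ correct responses elsewhere. With probability $\min\{1,a_{b+1}/a_b\}$ she gives the other element of $\{1,2\}$, and otherwise she gives $3$.

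The data relevant to $t_i$ are $l$ independent pairs $(b,\text{response})$. Apart from the common factor $\binom{r-1}b$, the truth, its rival and the response $3$ have probabilities

$$a_{b+1},\qquad\min\{a_b,a_{b+1}\},\qquad(a_b-a_{b+1})_+.$$

Let $P_1,P_2$ be the laws of one pair under $t_i=1,2$. The calculation in Lemma 1 gives $\sum\sqrt{P_1P_2}=\beta$. Under the probability law $Q=\sqrt{P_1P_2}/\beta$, the variable $W=\log(P_1/P_2)$ is symmetric and satisfies $|W|\le w^*$. The Bayes error for $t_i$ is

$$\frac12\sum\min\{P_1^{\otimes l},P_2^{\otimes l}\}=\frac{\beta^l}2\,\mathbb E_Q\,e^{-|W_1+\dots+W_l|/2}.$$

Reverse the signs of the first $k$ summands, for $k=0,\dots,l$. The resulting $l+1$ sums have the same law. They move from a number to its negative in steps of size at most $2w^*$, so one of them lies in $[-w^*,w^*]$. Hence the original sum lies in that interval with probability at least $1/(l+1)$.

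The Bayes error is thus at least $e^{-w^*/2}\beta^l/(2(l+1))$. Multiplying by $|I|/m$ and using (8) proves the theorem. $\square$

## 6. HARDNESS OF RANDOM ALLOCATION

Algorithm 2 takes exponential time. We show that, in general, it has no efficient substitute on the pairing model. We use a standard type of average-case assumption [1, 2, 6], in the following form.

**Noisy 3-XOR hypothesis.** Let $\sigma\in\{\pm1\}^\nu$ be uniform. An equation consists of three independent uniform indices $v_1,v_2,v_3\in[\nu]$ and a sign. In the *planted* case the sign is $\sigma_{v_1}\sigma_{v_2}\sigma_{v_3}$, reversed with probability $0.05$. In the *null* case it is uniform. Given $\lceil\nu^{1.2}\rceil$ independently generated equations, no randomized polynomial-time algorithm distinguishes the two cases with constant advantage.

Let $r=8$ and $\alpha=1/2000$. Let $F_*$ be the crowd with $p=1$ with probability $\alpha$, $p=1/4$ with probability $8\alpha$, and $p=1/2$ otherwise. It is decisive, since

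$$\mathbb P(N=8)-\mathbb P(N=0)=\alpha\big(1+8\cdot4^{-8}-8(3/4)^8\big)>0.$$

Theorems 2 and 3 therefore apply to it. When $D\ge5$, every worker in this crowd is strictly better than chance.

**Theorem 5.** *Assume the noisy 3-XOR hypothesis, and fix $D\ge3$, $l\ge1$ and $c>0$. For the crowd $F_*$ on the $(l,8)$ pairing model, no polynomial-time algorithm has $\mathrm{err}\le1/2-c$ for all large $m$.*

*Proof.* We turn such an algorithm into a distinguisher. Let $m=8\lceil\nu^{1.1}\rceil$ and $n=ml/8$. Name three of the choices $+1$, $-1$ and $\bot$.

**Longer equations.** Set aside $n$ equations, and sort the rest into piles by their first index. To lengthen an equation by one, multiply it by an unused equation from the pile of its last index. The shared index cancels.

With unlimited piles, this produces up to $n$ equations of any prescribed lengths $k\in\{3,\dots,8\}$, with independent uniform indices. In the planted case their noise signs are independent and have means $0.9^{k-2}>1/2$. In the null case their signs are independent and uniform.

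By Chernoff bounds, with probability $1-o(1)$ every pile has size $\Omega(\nu^{0.2})$ and receives $O(\nu^{0.1})$ requests. We may therefore treat the piles as unlimited.

**Worker types.** Define

$$\lambda_k=\alpha\big(1+8(-1/2)^k-3(-1)^k\big).$$

Then $\lambda_1=\lambda_2=0$, and $|\lambda_k|\le4\alpha$ for $k\ge3$. Give each worker an independent type:

- type $\bot$, with probability $3\alpha$;
- type $T$, for each $T\subseteq[8]$ with $|T|\ge3$, with probability $|\lambda_{|T|}|/0.9^{|T|-2}$;
- type *uniform*, with the remaining probability.

This is possible because there are 219 such sets and $3\alpha+219\cdot8\alpha<1$. A worker of type $T$ receives a fresh equation of length $|T|$. Its indices are attached to her half-edges in $T$, which we call *marked*.

**The allocation.** Let $M_v$ be the number of marked half-edges with index $v$. Draw $\sum_vM_v$ task half-edges uniformly without replacement, and let $d_i$ be the number drawn from task $i$. The marked fraction converges in probability to a constant in $(0,1)$. So with probability $1-o(1)$, the number of tasks with $d_i=1$ is $\Omega(m)$ and in particular exceeds $l\nu$.

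On this event, we construct from $(M_v)$ and $(d_i)$ a map $\pi:[m]\to[\nu]$ with

$$\sum_{i:\pi(i)=v}d_i=M_v\qquad\text{for all }v.$$

Place the tasks with $d_i\ge2$ greedily into bins of capacities $M_v$. If one did not fit anywhere, the total free capacity would be below $l\nu$. This is impossible while the tasks with $d_i=1$ remain unplaced. Those tasks then fill the bins exactly, and tasks with $d_i=0$ go anywhere.

Assign the marked half-edges of index $v$ uniformly to the tasks in $\pi^{-1}(v)$, with multiplicities $d_i$. Match the remaining half-edges uniformly.

Given the types, $(M_v)$ and $(d_i)$, the arrangement of indices on the marked half-edges is uniform. Each assignment to tasks with multiplicities $d_i$ arises from exactly one such arrangement, and all arise with the same probability. Also, $(d_i)$ has the law that it has in the pairing model. Up to total variation $o(1)$, the graph is therefore a pairing-model graph, independent of the types and the noise.

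**The responses.** Draw independent uniform signs $\xi_1,\dots,\xi_m$. A worker of type $\bot$ always responds $\bot$. A uniform worker responds with eight uniform signs. A worker of type $T$, whose equation has sign $\eta$, responds uniformly in $\{\pm1\}^8$ subject to

$$\prod_{e\in T}A_e=\operatorname{sign}(\lambda_{|T|})\,\eta\prod_{e\in T}\xi_{i(e)},\tag{9}$$

where $i(e)$ is the task on half-edge $e$.

In the planted case, put $t_i=\xi_i\sigma_{\pi(i)}$. This vector is uniform and independent of the graph, the types and the noise. The right side of (9) equals $\operatorname{sign}(\lambda_{|T|})\prod_{e\in T}t_{i(e)}$ times the noise sign. Hence, given $t$ and the graph, the workers are independent. For every nonempty $U\subseteq[8]$,

$$\mathbb E\prod_{e\in U}(2Z_e-1)=3\alpha(-1)^{|U|}+\lambda_{|U|}=\alpha\big(1+8(-1/2)^{|U|}\big)=\mathbb E_{F_*}(2p-1)^{|U|}.$$

These moments determine the law of the correctness pattern. The responses are thus admissible for $t$.

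**The test.** Run the algorithm, and replace any output outside $\{\pm1\}$ by $+1$. Accept if some $\sigma'\in\{\pm1\}^\nu$ satisfies $\hat t_i\xi_i=\sigma'_{\pi(i)}$ for at least $(1+c)m/2$ tasks. This can be checked by taking a majority within each set $\pi^{-1}(v)$.

In the planted case, $\sigma'=\sigma$ gives expected agreement at least $(1/2+c-o(1))m$. The test therefore accepts with probability at least $c/2-o(1)$.

In the null case, the uniform signs $\eta$ make the graph, the responses and $\pi$ jointly independent of $\xi$. Given $\pi$, the products $\hat t_i\xi_i$ are then independent uniform signs. By Hoeffding's inequality, the test accepts with probability at most $2^\nu e^{-c^2m/2}+o(1)=o(1)$. This contradicts the hypothesis. $\square$

## 7. CONCLUSION

We have determined what worker reliabilities guarantee when the wrong answers are arbitrary. The condition $\mathbb E[p]>1/D$ is replaced by the tail comparison (1). When it fails, no budget brings the error below $1/2$. When it holds, the optimal non-adaptive error is $(1-q_r)^{l+o(l)}$, for three choices as for infinitely many. A few unlabeled pilot tasks give this rate in linear time, whereas random regular allocation can make it computationally inaccessible.

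Our guarantees are asymptotic for a fixed crowd and load, and their constants can be exponential in $r$. The hardness result is conditional and concerns one explicit crowd. It remains open to find the best exponent under adaptive allocation, and to characterize the crowds for which the pairing model admits efficient inference.

## 8. REFERENCES

[1] M. Alekhnovich. More on average case vs approximation complexity. In *FOCS*, 2003.

[2] B. Applebaum, B. Barak, and A. Wigderson. Public-key cryptography from different assumptions. In *STOC*, 2010.

[3] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

[4] I. Csiszár and P. Narayan. The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Transactions on Information Theory*, 34, 1988.

[5] A. P. Dawid and A. M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. *Applied Statistics*, 28, 1979.

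[6] U. Feige. Relations between average case complexity and approximation complexity. In *STOC*, 2002.

[7] V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. In *STOC*, 2015.

[8] C. Gao, Y. Lu, and D. Zhou. Exact exponent in optimal rates for crowdsourcing. In *ICML*, 2016.

[9] P. J. Huber and V. Strassen. Minimax tests and the Neyman–Pearson lemma for capacities. *Annals of Statistics*, 1, 1973.

[10] H. Jeong and H. W. Chung. Recovering top-two answers and confusion probability in multi-choice crowdsourcing. In *ICML*, 2023.

[11] D. R. Karger, S. Oh, and D. Shah. Efficient crowdsourcing for multi-class labeling. In *SIGMETRICS*, 2013.

[12] D. R. Karger, S. Oh, and D. Shah. Budget-optimal task allocation for reliable crowdsourcing systems. *Operations Research*, 62, 2014.

[13] M. Kleindessner and P. Awasthi. Crowdsourcing with arbitrary adversaries. In *ICML*, 2018.

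[14] D. Lee, J. Kim, H. Lee, and K. Jung. Reliable multiple-choice iterative algorithm for crowdsourcing systems. In *SIGMETRICS*, 2015.

[15] C. H. Lin, Mausam, and D. S. Weld. Crowdsourcing control: moving beyond multiple choice. In *UAI*, 2012.

[16] Q. Ma and A. Olshevsky. Adversarial crowdsourcing through robust rank-one matrix completion. In *NeurIPS*, 2020.

[17] M. Meister and G. Valiant. A data prism: semi-verified learning in the small-alpha regime. In *COLT*, 2018.

[18] S. Nitzan and J. Paroush. Optimal decision rules in uncertain dichotomous choice situations. *International Economic Review*, 23, 1982.

[19] J. Ok, S. Oh, J. Shin, and Y. Yi. Optimality of belief propagation for crowdsourced classification. In *ICML*, 2016.

[20] D. Prelec, H. S. Seung, and J. McCoy. A solution to the single-question crowd wisdom problem. *Nature*, 541, 2017.
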